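# A Short Proof for Approximating Order Scheduling with Setup Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single machine has to process weighted jobs, each made up of operations from $K$ families, and every change of family costs a setup. For the total weighted completion time, Mäcker, Meyer auf der Heide and Pukrop obtained the approximation factors $1+\sqrt2$ for constant $K$ and $2(1+\sqrt2)$ for arbitrary $K$. We give a short, self-contained proof of these guarantees, which also lowers the factors to $2$ and $4$.

We keep their relaxation, in which each family is set up only once, and replace their two iterative procedures by formulas. The batch of an operation is a rounded prefix sum. For a given order of the setups, every job finds its place in an optimal relaxed schedule independently of where the other jobs go.

## 1 Introduction

In order scheduling, a job stands for a customer's request for several products, and it is complete when the last product is ready. If the machine needs a setup to switch between product families, two aims conflict. Serving one job at a time causes many setups, while serving one family at a time keeps many jobs waiting.

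Mäcker, Meyer auf der Heide and Pukrop [11] showed that a constant factor is achievable. They solve a relaxation with one setup per family and then group the operations into batches that are long enough to pay for repeated setups. This note gives direct arguments for both steps.

### 1.1 Contribution & Results

Consider one machine, $n$ jobs, $m$ operations and $K$ families. Weights, processing times and setup times are nonnegative, and a setup time depends only on the family being set up. We prove three theorems, numbered like their counterparts in [11].

1. For every $\beta\ge1$, a relaxed schedule can be turned into a feasible one in linear time so that no job's completion time grows by more than a factor $1+\beta$ (Section 4). In [11] this factor is obtained for $\beta\ge\sqrt2$.
2. The relaxation can be solved exactly in time $O(m+n\log n+n\cdot K!)$, which gives a $2$-approximation for constant $K$ (Section 5). In [11] the factor is $1+\sqrt2$ and the stated time is $O(n\log n\cdot K!)$. Our term $m$ is the cost of reading the input and producing the output.
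3. For arbitrary $K$ there is a polynomial-time $4$-approximation (Section 6). In [11] the factor is $2(1+\sqrt2)$.

The main simplification is in the second result. The direct proof in [11] establishes a normal form for optimal schedules, shows that a local search can reach it, that all its moves are greedy, and that tie-breaking does no harm. We instead write down a lower bound with one term per job and observe that minimizing each term separately attains it. This needs no exchange argument, no induction over moves and no result on sequencing under precedence constraints.

For the first result we change the batching rule. The algorithm TRANSFORM of [11] fills batches greedily, so that only pairs of consecutive batches are known to be long, and this pairing leads to $\sqrt2$. We cut each family along a fixed grid. A single number then bounds both the number of setups and the amount of processing.

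The linear programming argument for the third result is known and is included to make the proof complete. We do not revisit the hardness result or the simulations of [11].

## 2 Model

Let $\mathcal J$ be a set of $n$ jobs and $\mathcal F$ a set of $K$ families. A job $j$ is a nonempty set of operations and has a weight $w(j)\ge0$. The jobs are disjoint and contain $m$ operations in total. An operation $o$ has a processing time $p(o)\ge0$ and belongs to one family. We write $p(j)=\sum_{o\in j}p(o)$, and $F(j)$ for the set of families occurring in $j$.

A *schedule* $\pi$ executes the operations one after another. An operation of family $f$ is immediately preceded by a setup of length $s(f)\ge0$, unless the previous operation also belongs to $f$. The completion time $C_j^\pi$ is the time at which the last operation of $j$ ends. The cost of $\pi$ is $C^\pi=\sum_j w(j)C_j^\pi$, and $C^{\mathrm{OPT}}$ is the minimum cost. This is the problem $1|s_f,\mathit{assembly}|\sum w_jC_j$.

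Explicit running times count arithmetic operations, including rounding down. Claims of polynomial time refer to rational input.

## 3 Related Work

Gerodimos et al. [4] solved a special case of the problem, and Ng et al. [12] proved strong NP-hardness even for unit weights. Divakaran and Saks [3] gave a $2$-approximation for jobs with a single operation. The closest work is [11], and we know of no later proof of its results. The relaxation, the gluing of jobs (Lemma 1), the enumeration of setup orders and the idea of scaling batches with the setup time all come from that paper. It also rules out factors below $2$ for arbitrary $K$, under the variant of the Unique Games Conjecture used by Bansal and Khot [2].

The relaxation is a special case of $1|prec|\sum w_jC_j$. Once the order of the setups is fixed, the precedences form a tree. As an alternative to its local search, [11] therefore invokes Lawler's algorithm for series-parallel orders [10], for which primal-dual proofs were given by Goemans and Williamson [5] and by Paes Leme and Shmoys [13]. The tree algorithms of Horn [7] and of Adolphson and Hu [1] also apply. These methods work with composite jobs or subtrees, which we do not need. The ingredients of our argument are classical: Smith's ratios [17], accounting for the cost pair by pair, a ratio parameter as in Sidney's decomposition [16], and the monotonicity of minimizers in a parameter as in Topkis [18]. We have not seen the resulting placement rule elsewhere.

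For general precedences, Hall et al. [6] gave a $2$-approximation. Section 6 reproduces their argument, using the ordering variables of Potts [14] and an inequality of Queyranne [15]. The combinatorial $2$-approximation of Jäger and Warode [8] could be used instead. Scheduling with shared, weightless predecessors has also been studied under the name of supporting tasks [9].

## 4 The One-Time Setup Problem

A *one-time schedule* is a sequence of all operations and one setup per family, in which each setup comes somewhere before all operations of its family. No other setups are charged. Completion times and cost are defined as before.

A one-time schedule is *glued* if the operations of each job are consecutive. We view it as a permutation of the *items* $V=\mathcal J\cup\mathcal F$ in which every job $j$ comes after all families in $F(j)$. The item $f\in\mathcal F$ has length $p(f):=s(f)$.

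**Lemma 1.** *For every schedule or one-time schedule $\pi$, there is a glued one-time schedule in which no job completes later.*

*Proof.* Order the items as they appear in $\pi$, representing a job by its last operation and a family by its first setup. Families that are never set up go last. Every job $j$ then follows all of $F(j)$. All items up to and including $j$ were fully executed in $\pi$ by time $C_j^\pi$, so their total length is at most $C_j^\pi$. ∎

Hence a best glued schedule is an optimal one-time schedule, and it costs at most $C^{\mathrm{OPT}}$.

### 4.1 Transforming One-Time Schedules by Rounding

Let $\pi$ be a one-time schedule and let $\beta\ge1$. For an operation $o$ of family $f$, let $x(o)$ be the total processing time of the operations of family $f$ in $\pi$ up to and including $o$. Give $o$ the label
$$\left\lfloor \frac{x(o)}{\beta\, s(f)}\right\rfloor .$$
Operations with the same family and label form a *batch*. If $s(f)=0$, each operation of $f$ is a batch of its own. The schedule $\pi_{\mathrm{out}}$ executes the batches in the order in which their first operations appear in $\pi$. Labels do not decrease within a family, so one pass over $\pi$ builds all batches.

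**Theorem 1.** *For every one-time schedule $\pi$, every $\beta\ge1$ and every job $j$,*
$$C_j^{\pi_{\mathrm{out}}}\le(1+\beta)\,C_j^\pi .$$
*In particular, $C^\pi\le c\cdot C^{\mathrm{OPT}}$ implies $C^{\pi_{\mathrm{out}}}\le(1+\beta)\,c\cdot C^{\mathrm{OPT}}$.*

*Proof.* Let $X$ consist of the operations in $\pi$ up to and including the last operation of $j$. For a family $f$ occurring in $X$, let $x_f$ be the total processing time of its operations in $X$. Summing over these families, we have
$$C_j^\pi\ge\sum_f\bigl(s(f)+x_f\bigr).$$
The batches that meet $X$ form an initial segment of $\pi_{\mathrm{out}}$ that contains all of $j$. It suffices to show that those of family $f$ take time at most $(1+\beta)(s(f)+x_f)$, including their setups.

If $s(f)=0$, they take time $x_f$. Otherwise their labels lie between $0$ and $k=\lfloor x_f/(\beta s(f))\rfloor$. So they need at most $k+1$ setups. Their total processing time is at most $x(o)<(k+1)\beta s(f)$, where $o$ is the last of their operations in $\pi$. Together this is at most
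$$(1+\beta)(k+1)\,s(f)\le(1+\beta)\bigl(s(f)+x_f/\beta\bigr)\le(1+\beta)\bigl(s(f)+x_f\bigr).\qquad∎$$

## 5 Constant Number of Families

We now compute a best glued schedule. Moving a job of weight $0$ to the end delays no other job, so we set these jobs aside and append them afterwards. For the remaining jobs let $\rho_j=p(j)/w(j)$.

### 5.1 A Lower Bound with One Term per Job

Write $z^+=\max\{z,0\}$ and $s(A)=\sum_{f\in A}s(f)$. For $A\subseteq\mathcal F$ and $\lambda\ge0$ define
$$h(A,\lambda)=s(A)+\sum_{i:\,F(i)\not\subseteq A}w(i)\,(\lambda-\rho_i)^+ .$$
This is the price per unit of weight for running a job of ratio $\lambda$ when exactly the families in $A$ are set up. The job waits for those setups, and it delays the more urgent jobs that still lack a setup. We also use the constant
$$Q=\sum_j w(j)p(j)+\sum_{\{i,j\}}w(i)w(j)\min\{\rho_i,\rho_j\},$$
where the second sum runs over unordered pairs of distinct jobs.

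In a glued schedule, let $A_j$ be the set of families set up before job $j$. Call a pair of jobs $(i,j)$ *bad* if $i$ comes after $j$ although $\rho_i<\rho_j$ and $F(i)\subseteq A_j$.

**Lemma 2.** *Every glued schedule $\pi$ satisfies*
$$C^\pi\ge Q+\sum_j w(j)\,h(A_j,\rho_j),$$
*with equality if it has no bad pair.*

*Proof.* If job $i$ comes after job $j$, this pair contributes
$$w(i)p(j)=w(i)w(j)\min\{\rho_i,\rho_j\}+w(i)w(j)(\rho_j-\rho_i)^+$$
to the cost. Adding the jobs' own processing times and the setups gives
$$C^\pi=Q+\sum_j w(j)\Bigl[s(A_j)+\sum_{i\text{ after }j}w(i)(\rho_j-\rho_i)^+\Bigr].\tag{1}$$
Every job $i$ with $F(i)\not\subseteq A_j$ comes after $j$. So the bracket equals $h(A_j,\rho_j)$ plus one positive term for each bad pair $(i,j)$. ∎

### 5.2 Placing the Jobs Independently

Fix an order $\tau=(f_1,\dots,f_K)$ of the setups, and call the sets $\{f_1,\dots,f_k\}$ its *prefixes*. Define a glued schedule $\pi_\tau$ as follows.

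> Each job $j$ chooses, among the prefixes $A\supseteq F(j)$, one that minimizes $h(A,\rho_j)$. In case of a tie it takes the shortest. The jobs that choose $\{f_1,\dots,f_k\}$ run directly after the setup of $f_k$, in nondecreasing order of $\rho_j$.

**Lemma 3.** *The schedule $\pi_\tau$ has no bad pair and is optimal among the glued schedules with setup order $\tau$.*

*Proof.* In any such schedule, $A_j$ is a prefix containing $F(j)$. Thus $\pi_\tau$ minimizes every term of the bound in Lemma 2, and it suffices to show that it has no bad pair.

Suppose that $(i,j)$ is bad. Jobs with the same prefix are sorted by ratio, so $A_j\subsetneq A_i$. Both prefixes contain $F(i)\cup F(j)$, so both were available to both jobs. The difference
$$D(\lambda)=h(A_j,\lambda)-h(A_i,\lambda)=s(A_j)-s(A_i)+\sum_{\ell:\;F(\ell)\subseteq A_i,\;F(\ell)\not\subseteq A_j}w(\ell)(\lambda-\rho_\ell)^+$$
is nondecreasing in $\lambda$. Job $i$ chose the longer prefix, so $D(\rho_i)>0$. Job $j$ chose the shorter one, so $D(\rho_j)\le0$. This contradicts $\rho_i<\rho_j$. ∎

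**Theorem 2.** *An optimal one-time schedule can be computed in time $O(m+n\log n+n\cdot K!)$. In the same time one obtains a schedule for $1|s_f,\mathit{assembly}|\sum w_jC_j$ of cost at most $2\,C^{\mathrm{OPT}}$.*

*Proof.* By Lemmas 1 and 3, the cheapest $\pi_\tau$ is an optimal one-time schedule and costs at most $C^{\mathrm{OPT}}$. Theorem 1 with $\beta=1$ gives the factor $2$.

For the running time, sort the jobs by ratio and tabulate which job uses which family. This takes time $O(m+nK+n\log n)$. Enumerate the orders $\tau$ by depth-first search, appending one family at a time. The search tree has $\sum_{k=0}^K K!/(K-k)!\le e\cdot K!$ nodes.

At a node with prefix $A$, keep for each job $j$ the number $|F(j)\setminus A|$ and its best choice so far. With the jobs numbered in sorted order,
$$h(A,\rho_j)=s(A)+\sum_{i<j:\,F(i)\not\subseteq A}\bigl(\rho_j\,w(i)-p(i)\bigr),$$
so two running sums give all these values, and a node takes time $O(n)$. At a leaf, Lemmas 2 and 3 give $C^{\pi_\tau}-Q$ in time $O(n)$. A second run of the search builds the schedule of the best leaf. ∎

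**Remark.** The same argument shows that the local search of [11] is optimal. That procedure starts with all jobs behind the last setup and keeps the jobs between consecutive setups sorted by ratio, with ties broken by index. In this order, it moves each job to the earliest feasible place of minimum cost. The move of $j$ changes only the bracket of $j$ in (1), which is at least $h(A,\rho_j)$ when $j$ is placed behind the prefix $A$. If the earlier jobs sit where $\pi_\tau$ puts them, Lemma 3 gives equality for the prefix that $j$ chooses in $\pi_\tau$. So $j$ moves there, and by induction the procedure returns $\pi_\tau$.

## 6 Arbitrary Number of Families

When $K$ is part of the input, we replace the enumeration by the argument of Hall et al. [6].

**Theorem 3.** *There is a polynomial-time $4$-approximation for $1|s_f,\mathit{assembly}|\sum w_jC_j$.*

*Proof.* Minimize $\sum_j w(j)\,t_j$ subject to
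$$\begin{aligned}
&y_{uv}+y_{vu}=1,\quad y_{uv}\ge0 &&\text{for distinct }u,v\in V,\\
&t_v=p(v)+\sum_{u\ne v}p(u)\,y_{uv} &&\text{for }v\in V,\\
&t_f\le t_j &&\text{for }j\in\mathcal J,\ f\in F(j).
\end{aligned}$$
This linear program has polynomial size. A glued schedule gives a solution of the same cost, with $y_{uv}=1$ exactly when $u$ precedes $v$. By Lemma 1, the optimal value is at most $C^{\mathrm{OPT}}$.

Take an optimal solution and sort the items by $t_v$, with families before jobs in case of a tie. This is a glued schedule $\pi$. For a job $j$, let $U$ be the set of items up to and including $j$, so that $C_j^\pi=\sum_{v\in U}p(v)$. Then
$$t_j\,C_j^\pi\ \ge\ \sum_{v\in U}p(v)\,t_v\ \ge\ \sum_{v\in U}p(v)^2+\sum_{\{u,v\}\subseteq U,\ u\ne v}p(u)p(v)\ \ge\ \tfrac12\bigl(C_j^\pi\bigr)^2 .$$
Since $t_j\ge0$, this gives $C_j^\pi\le2t_j$, and hence $C^\pi\le2\,C^{\mathrm{OPT}}$. Now apply Theorem 1 with $\beta=1$. ∎

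## 7 Future Work

For arbitrary $K$, a gap remains between the factor $4$ and the conditional lower bound of $2$ from [11]. Our analysis loses a factor $2$ in each of two separate steps, and a joint analysis may lose less. It would also be interesting to know whether the one-time setup problem can be solved exactly in time $2^{O(K)}\cdot\mathrm{poly}(m)$.
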